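# A short consistency proof for Markov Link Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two independent samples are drawn from a categorical Markov chain $L\to X\to Y$ in which every value of $L$ has positive probability. One sample, of size $n$, records $(L,X)$; the other, of size $m$, records $(L,Y)$. Loper et al. estimate the model by the set of parameters whose log-likelihood is within $\log(n+m)$ of the maximum. Their main theorem says that, when $n$ and $m$ grow at comparable rates, this set contains the truth with probability tending to one and shrinks in the identifiable directions. We derive both claims from one inequality: the log-likelihood lies below a parabola, centered at the truth, whose height has bounded mean. The only tools are $\log(1+s)\le s$, the variance of a binomial count, and Markov's inequality. The proof also replaces comparable growth by the weaker condition $\log(n+m)/\min(n,m)\to0$.

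## 1 Introduction

Two quantities $X$ and $Y$ sometimes cannot be measured on the same individual, although each can be measured together with a third quantity $L$. If $L$ and $Y$ are independent given $X$, such data constrain the law of $Y$ given $X$, but need not determine it. For categorical variables, Loper et al. [1] bound this law by optimizing over a level set of the likelihood, and call the bounds Markov Link Intervals. Level sets with slowly growing slack were studied for general partially identified models by Chernozhukov, Hong and Tamer [2].

The intervals are justified by Theorem 4 of [1], which says that the level set covers the truth and concentrates. The proof given there first regroups the two samples into identically distributed blocks. Coverage is obtained from the chi-squared limit of the likelihood ratio. For concentration, the central limit theorem excludes one wrong distribution at a time, a convexity and grid argument makes the exclusion uniform, and Pinsker's inequality converts the result to Euclidean distance.

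We know of no other written proof of this theorem, but a shorter one can be assembled from standard results. Paninski [3] bounded the expected relative entropy between an empirical distribution and the truth by comparing it with Pearson's statistic. Tail bounds appear in [4, 5], and Song et al. [6] apply them to partial identification. One would use such a bound for each sample, control the maximum likelihood by the nonnegativity of relative entropy, and apply Pinsker's inequality and the triangle inequality to compare each candidate with the truth through the empirical distributions. A last step would recover the conditional probabilities from the joint ones.

In this paper we keep only the variance calculation behind Pearson's statistic. The remaining steps are replaced by one scalar inequality, summed over the entries of the identifiable parameters. Its main device is not ours. Linearizing the logarithm at the *square root* of the likelihood ratio is standard in the Hellinger analysis of maximum likelihood [7], and the resulting quadratic is used for unidentifiable models by Liu and Shao [8] and by Gassiat and van Handel [9]. What we add is the way it is applied. We treat marginal and conditional probabilities as coordinates of a single vector, with deterministic weights taken from the true law of $L$. This handles both samples at once and gives a bound directly in the distance that the theorem concerns. No limit theorem, covering argument or information inequality is needed, and no result of the cited papers is used.

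## 2 Formal problem statement and notation

The variables $L,X,Y$ take $N_L,N_X,N_Y$ values and have joint law

$$p(\ell,x,y)=\pi_\ell\,\alpha_{\ell x}\,\beta_{xy}.$$

Let $\Theta$ be the set of triples $\theta'=(\pi',\alpha',\beta')$ consisting of a probability vector and two right-stochastic matrices of the appropriate sizes. The true parameter is $\theta=(\pi,\alpha,\beta)$. As in [1], every $\pi_\ell$ is positive, while $\alpha$ and $\beta$ may have zero entries and any rank. Write $\gamma=\alpha\beta$ and $\gamma'=\alpha'\beta'$.

From $n+m$ independent copies of $(L,X,Y)$, with $n,m\ge1$, we observe $(L_i,X_i)$ for $i\le n$ and $(L_i,Y_i)$ for $i>n$. The log-likelihood is

$$\mathcal L(\theta')=\sum_{i\le n}\log\big(\pi'_{L_i}\alpha'_{L_iX_i}\big)+\sum_{i>n}\log\big(\pi'_{L_i}\gamma'_{L_iY_i}\big).$$

There are finitely many possible datasets. We discard those of probability zero, so $\mathcal L(\theta)$ is finite. Define

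$$t=\log(n+m),\qquad \mathcal L^*=\sup_{\theta'\in\Theta}\mathcal L(\theta'),\qquad \hat\Theta=\{\theta'\in\Theta:\ \mathcal L(\theta')>\mathcal L^*-t\}.$$

Error in the identifiable quantities is measured by

$$\xi(\theta')=\max\{|\pi'-\pi|,\ |\alpha'-\alpha|,\ |\gamma'-\gamma|\},$$

where $|\cdot|$ is the Euclidean norm of the list of entries. The bounds involve two constants, the number of these entries and an effective sample size:

$$K=N_L(1+N_X+N_Y),\qquad w=\min(n,m)\,\min_\ell\pi_\ell.$$

In asymptotic statements, $\theta$ is fixed.

## 3 Consistency of Markov Link Intervals

The whole argument rests on the following bound.

**Lemma 1** (Quadratic majorant)**.** *There is a random variable $Z\ge0$ with $\mathbb E Z\le 2K$ such that, simultaneously for all $\theta'\in\Theta$,*

$$\mathcal L(\theta')\le \mathcal L(\theta)+Z-\frac w8\,\xi(\theta')^2.\tag{1}$$

The height of this parabola controls how far the truth can fall below the maximum. Its curvature controls how far a point of $\hat\Theta$ can lie from the truth. These are the two claims of the theorem.

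**Theorem 2** (Consistency of $\hat\Theta$)**.** *For all $n,m\ge1$:*

1. $\mathbb P(\theta\notin\hat\Theta)\le 2K/t$.
2. $\mathbb E\sup_{\theta'\in\hat\Theta}\xi(\theta')^2\le 8(2K+t)/w$.

*In particular, if $t/\min(n,m)\to0$, then $\mathbb P(\theta\in\hat\Theta)\to1$ and $\sup_{\theta'\in\hat\Theta}\xi(\theta')\to0$ in probability.*

Theorem 4 of [1] asserts these two limits when $n,m\to\infty$ with $|\log(n/m)|<M$. In that regime $\min(n,m)\ge(n+m)/(1+e^M)$, so Theorem 2 contains it in full. The proofs of Lemma 1 and Theorem 2 are unchanged if $\Theta$ is replaced by any subset containing $\theta$, such as the triples with positive $\pi'$.

We record two complements, neither of which is needed for Theorem 2. The Markov Link Interval $[\hat\beta^-_{xy},\hat\beta^+_{xy}]$ runs from the infimum to the supremum of $\beta'_{xy}$ over $\hat\Theta$. Define $[\beta^-_{xy},\beta^+_{xy}]$ in the same way over the observational equivalence class $\Theta_0=\{\theta':\xi(\theta')=0\}$. A standard compactness argument, in the spirit of [2], identifies the limit of the intervals.

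**Corollary 3** (Limit of the intervals)**.** *If $t/\min(n,m)\to0$, then for every $x,y$ the Markov Link Interval contains $[\beta^-_{xy},\beta^+_{xy}]$ with probability tending to one, and $\hat\beta^\pm_{xy}\to\beta^\pm_{xy}$ in probability.*

The growth condition cannot be weakened if concentration is to hold at every true parameter.

**Proposition 4** (Very unbalanced samples)**.** *Let $N_X,N_Y\ge2$, and let every row of $\alpha$ and $\beta$ be uniform. If $n+m\to\infty$ with $\min(n,m)\le At$ for a constant $A$, then $\mathbb P(\sup_{\hat\Theta}\xi\ge c)\to1$ for some $c>0$.*

All proofs are in Appendix A.

## 4 Conclusions

For categorical variables with positive $\pi$, coverage and concentration of $\hat\Theta$ both follow from inequality (1). The argument never examines the shape of the model or of its equivalence classes, so the discontinuity of those classes found in [1] causes no difficulty. We have chosen brevity over sharp constants. In particular, the coverage bound $2K/\log(n+m)$ proves the limit but is uninformative at realistic sample sizes. The exponential bounds of [4, 5] are better suited to numerical guarantees.

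## References

[1] Jackson Loper, Trygve Bakken, Uygar Sumbul, Gabe Murphy, Hongkui Zeng, David Blei, and Liam Paninski. Unpaired measurement integration using Markov Link Intervals. Manuscript, April 17, 2019. See also bioRxiv 457283.

[2] Victor Chernozhukov, Han Hong, and Elie Tamer. Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 75(5):1243–1284, 2007.

[3] Liam Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15(6):1191–1253, 2003.

[4] Rohit Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020. arXiv:1904.02291.

[5] F. Richard Guo and Thomas S. Richardson. Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Transactions on Information Theory*, 2021. arXiv:2003.08614.

[6] Yilin Song, F. Richard Guo, K. C. Gary Chan, and Thomas S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

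[7] Sara van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[8] Xin Liu and Yongzhao Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics*, 31(3):807–832, 2003.

[9] Elisabeth Gassiat and Ramon van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 2013. arXiv:1002.1280.

## A Proofs

**Lemma** (Quadratic majorant)**.** *There is $Z\ge0$ with $\mathbb EZ\le2K$ such that $\mathcal L(\theta')\le\mathcal L(\theta)+Z-w\,\xi(\theta')^2/8$ for all $\theta'\in\Theta$.*

*Proof.* List the entries of $\pi',\alpha',\gamma'$ as $u'_1,\dots,u'_K$, and those of $\pi,\alpha,\gamma$ as $u_1,\dots,u_K$. Collecting terms gives $\mathcal L(\theta')=\sum_jC_j\log u'_j$, with $0\log0=0$. Each count $C_j$ is binomial with mean $\mu_j=w_ju_j$, where:

| $u_j$ | $C_j$ | $w_j$ |
|---|---|---|
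| $\pi_\ell$ | $\#\{i\le n+m: L_i=\ell\}$ | $n+m$ |
| $\alpha_{\ell x}$ | $\#\{i\le n: L_i=\ell,\ X_i=x\}$ | $n\pi_\ell$ |
| $\gamma_{\ell y}$ | $\#\{i>n: L_i=\ell,\ Y_i=y\}$ | $m\pi_\ell$ |

Put $\mu'_j=w_ju'_j$, with the same weights. The weights are constant along $\pi'$ and along each row of $\alpha'$ and $\gamma'$, and each of these sums to one. Hence $\sum_j\mu'_j=\sum_j\mu_j$. Define

$$z_j=\frac{C_j-\mu_j}{\sqrt{\mu_j}},\qquad v_j=\sqrt{\mu'_j}-\sqrt{\mu_j},$$

with $z_j=0$ if $\mu_j=0$. The variance of a binomial count is at most its mean, so $Z=2|z|^2$ satisfies $\mathbb EZ\le2K$. It does not depend on $\theta'$.

If $\mu_j>0$, then $\log(1+s)\le s$ gives

$$C_j\log u'_j-C_j\log u_j=2C_j\log\Big(1+\frac{v_j}{\sqrt{\mu_j}}\Big)\le 2\big(z_j+\sqrt{\mu_j}\big)v_j=2z_jv_j-v_j^2+\mu'_j-\mu_j.$$

If $\mu_j=0$, then $C_j=0$ and both ends of this display are zero. Summing over $j$ and using $2z_jv_j\le2z_j^2+v_j^2/2$, we obtain

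$$\mathcal L(\theta')-\mathcal L(\theta)\le Z-|v|^2/2.$$

Finally, $w_j\ge w$, and $|\sqrt a-\sqrt b|\ge|a-b|/2$ for $a,b\in[0,1]$. Therefore $|v|^2\ge w|u'-u|^2/4\ge w\,\xi(\theta')^2/4$. □

**Theorem** (Consistency of $\hat\Theta$)**.** *We have $\mathbb P(\theta\notin\hat\Theta)\le2K/t$ and $\mathbb E\sup_{\hat\Theta}\xi^2\le8(2K+t)/w$. If $t/\min(n,m)\to0$, then $\mathbb P(\theta\in\hat\Theta)\to1$ and $\sup_{\hat\Theta}\xi\to0$ in probability.*

*Proof.*

1. By (1), $\mathcal L^*\le\mathcal L(\theta)+Z$. So $\theta\notin\hat\Theta$ forces $Z\ge t$, which has probability at most $2K/t$ by Markov's inequality.

2. Every $\theta'\in\hat\Theta$ has $\mathcal L(\theta')>\mathcal L(\theta)-t$, so (1) gives $\xi(\theta')^2<8(Z+t)/w$. Take the supremum and then the expectation.

If $t/\min(n,m)\to0$, then $n,m\to\infty$ and both bounds tend to zero. Markov's inequality turns the second bound into convergence in probability. □

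This completes the proof of the main theorem. It remains to prove the two complements.

**Corollary** (Limit of the intervals)**.** *If $t/\min(n,m)\to0$, then $[\hat\beta^-_{xy},\hat\beta^+_{xy}]\supseteq[\beta^-_{xy},\beta^+_{xy}]$ with probability tending to one, and $\hat\beta^\pm_{xy}\to\beta^\pm_{xy}$ in probability.*

*Proof.* The likelihood is constant on $\Theta_0$, so $\theta\in\hat\Theta$ implies $\Theta_0\subseteq\hat\Theta$. This gives the inclusion. For $\epsilon>0$, the set of $\theta'\in\Theta$ with $\beta'_{xy}\notin(\beta^-_{xy}-\epsilon,\beta^+_{xy}+\epsilon)$ is compact and disjoint from $\Theta_0$. The continuous function $\xi$ is therefore bounded away from zero on it. By Theorem 2, $\hat\Theta$ misses this set with probability tending to one. □

**Proposition** (Very unbalanced samples)**.** *Let $N_X,N_Y\ge2$, let $\alpha$ and $\beta$ have uniform rows, and let $n+m\to\infty$ with $\min(n,m)\le At$. Then $\mathbb P(\sup_{\hat\Theta}\xi\ge c)\to1$ for some $c>0$.*

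*Proof.* Put $\epsilon=1-e^{-1/(2A)}$. Form $\theta'$ from $\theta$ by modifying $\alpha$ if $n\le m$, and $\beta$ otherwise: in every row, multiply the first entry by $1-\epsilon$ and the second by $1+\epsilon$. In the first case $\gamma'=\gamma$, because the rows of $\beta$ are equal. In the second case every row of $\gamma'$ is the common row of $\beta'$. Either way, $\xi(\theta')\ge c:=\epsilon/\max(N_X,N_Y)$.

Only the likelihood factors of one sample, of size $\min(n,m)$, have changed, and each is at least $1-\epsilon$ times its former value. By (1),

$$\mathcal L(\theta')\ge\mathcal L(\theta)+At\log(1-\epsilon)=\mathcal L(\theta)-t/2\ge\mathcal L^*-Z-t/2.$$

Thus $\theta'\in\hat\Theta$ whenever $Z<t/2$, which has probability at least $1-4K/t\to1$. □
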